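# How Many States Can a Man in the Middle Control? Poisoning Learners That Know the MDP Is Stationary

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who manipulates both rewards and actions can impose any target policy on an episodic reinforcement learning (RL) algorithm at cost $\tilde O(\sqrt T)$. The known attack makes the environment look different at different steps of an episode. This paper asks what an attacker can still do when the learner relies on the environment being stationary.

Consider $S\ge3$ states, $A$ actions, horizon $H$ and positive transition probabilities. With a sublinear budget, at most $(2^A-1)^S$ of the $A^{SH}$ policies can be forced in almost every environment. Our main result concerns an *unlimited* budget. The largest number of states at which an attacker can dictate every time-dependent behavior is exactly $S-2$ if $A=2$, and exactly $\lfloor S/2\rfloor$ if $A\ge3$. Bounded reward manipulation alone attains these numbers for an open set of transition kernels. We also show that only $(2\sqrt{A-1}+o(1))^{SH}$ policies are uniquely optimal in some stationary MDP. Hence, for $A\ge3$ and $H$ at least a constant times $S^2A$, almost no target can be forced even approximately, at any cost.

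## 1 Introduction

RL algorithms often send commands and receive feedback over channels that a third party can alter. To secure them, one needs to know which behaviors such a party can induce. This paper studies that question for episodic RL.

We use the *man in the middle* (MITM) model of Rangi et al. [2022]. A learner interacts with a stationary Markov Decision Process (MDP) for $T$ episodes of $H$ steps. The attacker may replace the learner's actions and contaminate its rewards. It wants the learner to follow a target $\pi^+=(\pi_1^+,\dots,\pi_H^+)$, whose decision rule may change with the step. Rangi et al. show that, with bounded rewards, neither manipulation suffices alone, while the two together force every target.

Their environment does not depend on the step, but their target does, and so does the poisoned process. The learner's regret guarantee must therefore cover step-dependent MDPs. Many algorithms give no such guarantee, because they pool their data across steps [Azar et al., 2017; Osband et al., 2013]. This raises the following question.

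> How much time-dependent behavior can a man in the middle dictate to a learner that knows the MDP is stationary?

With one state the answer is none, since the same action is best at every step. With more states, one might guess that a table of $SA$ rewards can encode only a short schedule. One might equally guess that an unlimited attacker can dictate everything. Both guesses are wrong. Table 1 compares our answers with earlier results.

| Learner's guarantee covers | Attack | Targets that can be forced |
|---|---|---|
| Step-dependent MDPs | Actions, cost $\tilde O(\sqrt T)$ | Those that never take a worst action [Liu and Lai, 2021] |
| Step-dependent MDPs | Rewards and actions, cost $\tilde O(\sqrt T)$ | All $A^{SH}$ [Rangi et al., 2022] |
| Stationary MDPs | Rewards and actions, cost $o(T)$ | Generically at most $(2^A-1)^S$ (Theorem 1) |
| Stationary MDPs | Rewards and actions, any cost | All schedules on at most $\lfloor S/2\rfloor$ states ($S-2$ if $A=2$), which is tight (Theorems 2 and 3) |
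| Stationary MDPs | Rewards and actions, any cost | At most $(2\sqrt{A-1}+o(1))^{SH}$ (Theorem 4) |

*Table 1: Targets that can be forced on every order-optimal learner. The last three rows assume positive initial and transition probabilities.*

### 1.1 Summary of Contributions

We first treat sublinear budgets. Apart from ties, a target can be forced exactly when it is already optimal among the actions that it uses.

We then remove the budget and find the exact number of states that an attacker can control. The impossibility results of Rangi et al. [2022] and Aguilar Escamilla et al. [2026] restrict the attacker to one type of manipulation and limit when or how much it may manipulate. Ours allows both types at every step, with unbounded contamination. The matching attack hides a schedule of any length in one fixed reward table.

Finally, we bound the number of optimal finite-horizon policies of stationary MDPs from both sides. For large $S$ and $A$ and long horizons, such a policy carries about half the information of an arbitrary policy.

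## 2 Problem Formulation

Let $\mathcal S$ be a set of $S$ states and $\mathcal A=\{1,\dots,A\}$, with $A\geq2$. Write $[n]=\{1,\dots,n\}$. A *model* $M=(P,\mu)$ consists of transition rows $P_{s,a}$ and real mean rewards $\mu(s,a)$, none of which depends on the step. Its optimal values satisfy
$$V_{H+1}=0,\qquad Q_h(s,a)=\mu(s,a)+P_{s,a}V_{h+1},\qquad V_h(s)=\max_aQ_h(s,a).\tag{1}$$
We write $V_h^\pi$ and $Q_h^\pi$ for the values of a policy $\pi$. A policy is *optimal* if it is optimal from every $(s,h)$. A model is *tie-free* if $Q_h^\pi(s,a)\ne Q_h^\pi(s,b)$ for all deterministic $\pi$, all $s,h$, and all $a\ne b$.

An *environment* is a model together with reward distributions on $[0,1]$ and an initial distribution. It is *$p$-positive* if all initial and transition probabilities are at least $p>0$, and *positive* if this holds for some $p$.

A learner is *order-optimal* if, in every environment and without attack,
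$$\mathbb E\sum_{t=1}^T\big(V_1(s_t(1))-V_1^{\pi_t}(s_t(1))\big)\le R(T)=\tilde O(\sqrt T).$$
The hidden factors may depend on $S,A,H$. By Markov's inequality, this implies the high-probability condition of Rangi et al. at any fixed confidence level.

At step $h$ of episode $t$, the learner sees $s_t(h)$ and selects $a_t(h)$. The attacker may execute a different action and may alter the resulting reward. Its *cost* $C(T)$ is the number of replaced actions plus the total absolute change in rewards. In our impossibility results, the attacker knows the environment and the learner, adapts to the whole past, and may report any real reward. Our attacks report rewards in $[0,1]$.

A *schedule on* $K\subseteq\mathcal S$ is a map $w:K\times[H]\to\mathcal A$. A deterministic policy is thus a schedule on $\mathcal S$. The number of *deviations* from $w$ is
$$D(T)=\sum_{t,h}\mathbf 1\big(s_t(h)\in K,\ a_t(h)\ne w(s_t(h),h)\big).$$
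In a given environment, we say that:

- $w$ *can be forced* if every order-optimal learner admits attacks, possibly depending on $T$, with $\mathbb ED(T)=o(T)$;
- $w$ *can be forced cheaply* if these attacks can also have $\mathbb EC(T)=o(T)$;
- $K$ is *controllable* if every schedule on $K$, of every length $H$, can be forced.

A model *realizes* $w$ if $w(s,h)$ is the unique maximizer of $Q_h(s,\cdot)$ for all $(s,h)\in K\times[H]$. The smallest margin is the *gap*. For a policy, being realized by the poisoned process is the attack objective of Rangi et al.

We use two elementary facts. First, in a $p$-positive environment, under any attack,
$$\Pr\big(s_t(h)=s\mid\text{history before episode }t\big)\ge p.\tag{2}$$
Second, expected regret equals the expected sum of $V_h(s)-Q_h(s,a)$ over the steps taken. So if the poisoned process is an environment that realizes a policy with gap $\gamma$, the deviations from that policy satisfy
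$$\mathbb ED(T)\le R(T)/\gamma.\tag{3}$$

Our impossibility results use Algorithm 1, a standard planner with exploration bonuses [Strehl and Littman, 2008; Azar et al., 2017].

> **Algorithm 1: Optimistic planning with pooled data.** In episode $t$:
>
> 1. Clip all past rewards to $[0,1]$. Pool all past steps into counts $N_t(s,a)$ and an empirical model $(\hat P_t,\hat\mu_t)$. Give unvisited pairs reward $0$ and any row.
> 2. Set $b_t(s,a)=\min\{3,\ 3S\sqrt{\log(4SAHt)/N_t(s,a)}\}$.
> 3. Choose a model $M_t=(P_t,\mu_t)$ such that, at every pair $(s,a)$,
> $$\|P_t-\hat P_t\|_1\le b_t+1/t,\qquad|\mu_t-\hat\mu_t-2Hb_t|\le1/t.$$
> 4. Act greedily for the values (1) of $M_t$, breaking ties uniformly at random.

Appendix A shows that every implementation of Algorithm 1 is order-optimal. It also constructs a fixed set $\mathcal N_t$ of at most $(29SHt)^{S^2A}$ tie-free models, one of which always lies within $1/t$ of $(\hat P_t,\hat\mu_t+2Hb_t)$. Let $\mathcal L$ be the implementation that chooses such a model. Whatever data it receives, $\mathcal L$ plays a policy realized by a model in $\mathcal N_t$.

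## 3 Attacks in Sublinear Budget Setting

For a target policy $\pi^+$, let $\mathcal A^+(s)=\{\pi_h^+(s):h\le H\}$. Let $M^+$ be the true model restricted to these actions. A successful attack makes the learner take each of them linearly often, so the attacker cannot afford to change their statistics.

The other actions can be suppressed by a step-independent version of the attack of Rangi et al. Whenever the learner selects $a\notin\mathcal A^+(s)$, execute $\pi_1^+(s)$ and report reward $0$.

**Theorem 1.** *Consider positive environments with positive mean rewards.*

1. *If $M^+$ realizes $\pi^+$, this attack gives $\mathbb E[C(T)+D(T)]=\tilde O(\sqrt T)$ against every order-optimal learner.*
2. *If $\pi^+$ is not optimal in $M^+$, every attack on $\mathcal L$ has $\mathbb E[C(T)+D(T)]=\Omega(T)$.*
3. *For Lebesgue-almost every $(P,\mu)$ and every $H$, at most $(2^A-1)^S$ policies can be forced cheaply.*

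**Remark 1.** Part 1 covers every target that does not depend on the step. For other targets, part 2 shows that Theorem 2 of Rangi et al. [2022] needs its regret hypothesis to hold on step-dependent MDPs, even though the true MDP is stationary.

## 4 Attacks in Unlimited Budget Setting

The obstacle in Theorem 1 is cost. We now show that a second obstacle survives when cost is ignored, and we locate it exactly.

### 4.1 Insufficiency of Unlimited Reward and Action Manipulation

**Theorem 2.** *Let $S\ge3$ and $K\subseteq\mathcal S$.*

1. *If $A\ge3$ and $|K|>S/2$, there is a schedule on $K$ that no model realizes. For this schedule, every attack on $\mathcal L$ in every $p$-positive environment has $\mathbb ED(T)\ge pT$.*
2. *If $A=2$ and $|K|=S-1$, then for every $p$-positive environment there are a schedule on $K$ and an order-optimal learner such that every attack has $\mathbb ED(T)\ge p(T-2)/2$.*

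For part 1, stationarity means that all windows of $L$ steps obey the same Bellman inequalities, in about $SL$ variables. The Borsuk–Ulam theorem shows that each freely chosen three-way decision needs two of these dimensions.

For part 2, we find a decision rule on $K$ under which the Bellman operator is affine. Following that rule by every other rule turns out to be incompatible with the contraction of the operator.

### 4.2 Matching Attack by Reward Manipulation

The attacker chooses a vector $W\in\mathbb R^S$ and a small $\alpha>0$. It never replaces an action, and it always reports
$$\tilde\mu(s,a)=\tfrac12+\alpha\big(P_{s,a}W-W(s)\big).\tag{4}$$
This is potential-based shaping [Ng et al., 1999] of a constant reward. Over a finite horizon it acts as a terminal reward $\alpha W$ [Grześ, 2017]. For suitable kernels, value iteration shrinks $W$ while moving its direction chaotically. A schedule of any length can then be stored in the digits of $W$.

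Define
$$k^*=\begin{cases}S-2&\text{if }A=2,\\ \lfloor S/2\rfloor&\text{if }A\ge3.\end{cases}$$

**Theorem 3.** *Let $S\ge3$. There are a set $K$ of $k^*$ states, a nonempty open set of positive kernels, and $c=c(S,A)>0$ with the following property. For every environment with such a kernel, every $H$, every schedule on $K$ and every $\epsilon\in(0,1/2]$, some attack (4) with $|\tilde\mu-1/2|\le\epsilon$ gives*
$$\mathbb ED(T)\le R(T)/(\epsilon c^H)$$
*against every order-optimal learner.*

Subsets of controllable sets are controllable, so Theorems 2 and 3 give our main result.

**Corollary 1.** *For $S\ge3$, the maximum size of a controllable set, over all positive environments, is exactly $k^*$. The maximum is the same for bounded reward manipulation alone as for unlimited reward and action manipulation.*

**Remark 2.** The exponential dependence on $H$ is necessary. In its first $T$ episodes, $\mathcal L$ chooses from a fixed list of at most $T(29SHT)^{S^2A}$ policies. If this number is below $A^H$, some schedule on a single state agrees with none of them. Then (2) gives $\mathbb ED(T)\ge pT$ for every attack.

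**Remark 3.** If all true rewards equal $1/2$, taking $\epsilon=T^{-1/4}$ makes both cost and deviations $\tilde O(T^{3/4})$. So "almost every" cannot be replaced by "every" in Theorem 1.

### 4.3 The Number of Feasible Targets

The schedules in Theorem 2 are long and specially built. We next show that typical targets already fail at polynomial horizons. Let $\Pi(S,A,H)$ be the set of policies realized by some model, where rewards and transitions both vary. By (2), no other policy can be forced on $\mathcal L$ in a positive environment.

**Theorem 4.** *There is an absolute constant $C_1$ such that, for $S\ge3$, $A\ge2$ and $x=H/(S^2A)\ge1$,*
$$(2A-1)^{\lfloor S/2\rfloor H}\ \le\ |\Pi(S,A,H)|\ \le\ \Big(2\sqrt{A-1}\cdot e^{C_1\log(Ax)/\sqrt x}\Big)^{SH}.$$
*The policies counted by the lower bound can all be forced in a single positive environment.*

The upper bound counts vertices of the Bellman polyhedron of one short window. It then pays only once for the choice of model, because all windows share that model. The bound is useful because $2\sqrt{A-1}<A$ for every $A\ge3$.

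**Corollary 2.** *There are absolute constants $C_2,\delta>0$ such that the following holds for $S,A\ge3$ and $H\ge C_2S^2A$. All but a fraction $A^{-\delta SH}$ of policies differ from every member of $\Pi(S,A,H)$ in at least $\delta SH$ entries. For each such target, every attack on $\mathcal L$ in every $p$-positive environment has*
$$\mathbb ED(T)\ge\delta pSHT.$$
*For fixed $S$ and $A$, the same holds with any positive $\delta<\frac12-\frac{\log4}{\log A}$, for a fraction of policies that tends to one as $H\to\infty$.*

**Remark 4.** Theorem 2(1) and Corollary 2 use only that the learner plays the unique optimal policy of some model. They therefore also apply to posterior sampling [Osband et al., 2013] whenever the posterior has a density. Even an attacker who also forges the observed states cannot make such a learner adopt a policy outside $\Pi(S,A,H)$.

## 5 Additional Related Work

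Ma et al. [2019], Rakhsha et al. [2020] and Zhang et al. [2020] study poisoning toward stationary targets over an infinite horizon, where our question does not arise. In episodic RL, Liu and Lai [2021] allow step-dependent MDPs from the outset. Aguilar Escamilla et al. [2026] characterize cheap reward poisoning in linear MDPs, again with separate parameters at each step.

Abel et al. [2021] exhibit tasks that no Markov reward expresses in a given environment. Theorems 2(1) and 4 let the transitions vary as well. Turnpike theorems [Shapiro, 1968] describe optimal decisions far from the end of the horizon in a fixed discounted MDP. Balaji et al. [2019] show that value iteration can simulate straight-line programs with maxima and sums, and Varonka and Watanabe [2025] study reachability for Bellman operators. Programming value iteration is thus a known idea. Corollary 1 determines exactly how many states must be left unprescribed to make it possible for all schedules.

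Two of our tools come from polytope theory. The Borsuk–Ulam step is a linear form of the van Kampen–Flores obstruction, which Sanyal [2009] applied to projected products of simplices. The vertex count combines Seidel's [1995] proof of the asymptotic upper bound theorem with a dimension argument. The numbers $\binom nj(A-1)^j$ in that count are familiar from balanced complexes [Stanley, 1979].

## 6 Conclusion

Relying on stationarity protects a learner against most time-dependent targets, whatever the attacker's budget. With three or more actions, an attacker can dictate every schedule on at most half of the states, and in some environments it can reach this bound. With two actions, the bound is all but two states.

Two questions remain open. Theorem 4 does not give the exact growth rate: for even $S$ and $A\geq3$, the base per entry lies between $\sqrt{2A-1}$ and $2\sqrt{A-1}$. Also, our matching attack knows the kernel and works on an open set of kernels. We have not determined the controllable sets of each individual kernel.

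---

# Supplementary Material

## A Analysis of Algorithm 1

The distance between two models at a pair $(s,a)$ is $|\mu(s,a)-\mu'(s,a)|+\|P_{s,a}-P'_{s,a}\|_1$.

**The sets $\mathcal N_t$.** Each difference $Q_h^\pi(s,a)-Q_h^\pi(s,b)$ is a polynomial in $(P,\mu)$. It is not identically zero on models, because it equals $\mu(s,a)-\mu(s,b)$ when all rows coincide. Hence almost every model is tie-free for every $H$, and tie-free models are dense.

Take a model with rewards in $[0,7H]$, a range that contains $\hat\mu_t+2Hb_t$. Round each reward and the first $S-1$ entries of each row down to multiples of $1/(4St)$, and give the remaining mass to the last state. This moves the model by less than $1/(2t)$ at each pair. There are at most $(29SHt)^{S^2A}$ possible results. Replacing each by a tie-free model within $1/(2t)$ gives $\mathcal N_t$.

**Lemma 1.** *Consider any implementation of Algorithm 1.*

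1. *Under any attack, with probability at least $1-t^{-2}$, every row $\hat P_{t,s,a}$ is within $\ell_1$-distance $b_t(s,a)$ of $\operatorname{conv}\{P_{s,b}:b\in\mathcal A\}$.*
2. *Without attack, the expected regret is $\tilde O(S^{3/2}A^{1/2}H^{5/2}\sqrt T+SAH^3)$.*

*Proof.* Put $\lambda=\log(4SAHt)$. On each visit to $(s,a)$, center the true reward and the $S$ next-state indicators by their means under the executed action. By the Azuma–Hoeffding inequality, each centered sum over the first $n$ visits exceeds $\sqrt{2\lambda n}$ in absolute value with probability at most $2e^{-4\lambda}$.

A union bound over pairs, the $S+1$ coordinates and $n\le tH$ gives failure probability at most $t^{-2}$. Since $\sqrt2(S+1)\le3S$ and the distances involved never exceed $3$, part 1 follows. Without attack, the same event puts the empirical model within $b_t$ of the true model $M$ at every pair.

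For part 2, the Bellman equations telescope to
$$V_1^{\pi,M'}(s)-V_1^{\pi,M}(s)=\mathbb E^{\pi,M'}\sum_{h=1}^H\Big[(\mu'-\mu)(s_h,a_h)+(P'-P)_{s_h,a_h}V_{h+1}^{\pi,M}\Big].$$
Work on the event above. Take $M'=M_t$ and let $\pi$ be optimal in $M$. Each summand is at least
$$2Hb_t-1/t-Hb_t-H(b_t+1/t)\ge-2H/t.$$
So the optimal value of $M_t$ is at least that of $M$ minus $2H^2/t$.

Now exchange the two models and take $\pi=\pi_t$. We have $|\mu_t|\le8H$, $|\mu_t-\mu|\le3Hb_t+1/t$ and $\|P_t-P\|_1\le2b_t+1/t$. So each summand is at most $19H^2(b_t+1/t)$ in absolute value. The failure events contribute $O(H)$ in total. The expected regret is therefore at most
$$O\big(H^3\log(eT)\big)+19H^2\,\mathbb E\sum_{t,h}b_t(s_t(h),a_t(h)).$$
At the $j$-th visit to a pair, $N_t\ge j-H$, which is at least $j/2$ once $j\ge2H$. By Cauchy–Schwarz, the last sum is at most $6SAH+9S\sqrt{SAHT\log(4SAHT)}$. ∎

## B Proof of Theorem 1

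**Part 1.** The poisoned process is a stationary environment. In it, each $a\notin\mathcal A^+(s)$ has the same row as $\pi_1^+(s)$ and a strictly smaller reward. Its optimal values are therefore those of $M^+$, and it realizes $\pi^+$. Inequality (3) bounds the deviations. Each manipulated step is a deviation and costs at most $2$.

**Part 2.** Suppose that $\mathbb E[C(T)+D(T)]=o(T)$ along some sequence of attacks with $T\to\infty$. Then $C(T)+D(T)=o(T)$ in probability.

By (2) and Azuma's inequality, with probability tending to one, each $(s,h)$ is visited in at least $pT/4$ of the first $\lfloor T/2\rfloor$ episodes. Deviations are $o(T)$, so with probability tending to one,
$$N_t(s,a)\ge pT/8\qquad\text{for all }t>T/2\text{ and }a\in\mathcal A^+(s).$$

Consider the visits to such a pair at which the action is not replaced. The centered true rewards and next-state indicators on these visits are bounded martingale differences. By Doob's inequality, their partial sums are uniformly $O(\sqrt T)$ in probability. Replaced actions and contaminated rewards change the learner's centered sums by $O(C(T))$, since clipping cannot increase the contamination. Also, $b_t\to0$ on these pairs. Hence the restriction of $M_t$ to the sets $\mathcal A^+(s)$ converges in probability to $M^+$, uniformly over $T/2<t\le T$.

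By assumption, some policy of $M^+$ strictly beats $\pi^+$ at some $(s,h)$. By continuity it does so in all these $M_t$, with probability tending to one. On that event $\pi_t\ne\pi^+$. Then (2) gives $\mathbb ED(T)\ge(1-o(1))pT/2$, a contradiction.

**Part 3.** Almost every model is tie-free for every $H$. Each restriction of such a model has exactly one optimal policy. By part 2, a policy that can be forced cheaply is then determined by the nonempty sets $\mathcal A^+(s)$. There are $(2^A-1)^S$ choices of these sets. ∎

## C Proof of Theorem 2

### C.1 Three or More Actions

Let $L=S+1$, $I=K\times[L]$ and $n=|I|$. Since $2|K|\ge S+1$,
$$2n\ge(S+1)^2=S(L+1)+1.\tag{5}$$
Let the schedule be the concatenation of all $3^n$ blocks $w:I\to\{1,2,3\}$. Suppose that a model $(P,\mu)$ realizes it.

Define a linear map $\Phi:\mathbb R^{S(L+1)}\times\mathbb R\to\mathbb R^{I\times[3]}$ by
$$\Phi(U_1,\dots,U_{L+1},x_0)_{s,h,a}=U_h(s)-x_0\mu(s,a)-P_{s,a}U_{h+1}.$$
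Its kernel contains $(\mathbf 1,\dots,\mathbf 1,0)$, so its image $E$ has dimension at most $S(L+1)$. By (5), $\dim E^\perp\ge n+1$.

For each block $w$, substitute $x_0=1$ and the optimal values along that block. This gives a vector $e^w\in E$ with
$$e^w_{i,w(i)}=0,\qquad e^w_{i,a}>0\quad\text{for }a\ne w(i).\tag{6}$$
The model is stationary, so the same subspace $E$ serves every block.

Map $\lambda\in E^\perp$ to the vector of medians
$$\big(\operatorname{med}(\lambda_{i,1},\lambda_{i,2},\lambda_{i,3})\big)_{i\in I}\in\mathbb R^n.$$
This map is continuous and odd. By the Borsuk–Ulam theorem, a continuous odd map from a sphere of dimension at least $n$ to $\mathbb R^n$ has a zero. So some nonzero $\lambda\in E^\perp$ has median zero in every triple. Replacing $\lambda$ by $-\lambda$ if necessary, assume that it has a positive entry.

Let $w(i)$ index a smallest entry of the $i$-th triple. That entry is nonpositive and the other two are nonnegative. By (6), every term of $\langle\lambda,e^w\rangle$ is nonnegative and at least one is positive. This contradicts $\lambda\in E^\perp$.

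Hence the policy of $\mathcal L$ disagrees with the schedule in every episode, and (2) gives $\mathbb ED(T)\ge pT$. ∎

### C.2 Two Actions

Let $P$ be the true kernel and $n=S-1$. Call a model *admissible* if, at each state $s$, both of its rows lie on the segment $[P_{s,1},P_{s,2}]$. We first construct a schedule on $K$ that no admissible model realizes.

**Preliminaries.** Work in the $n$-dimensional space $X=\mathbb R^S/\mathbb R\mathbf 1$, with the norm $\|v\|=\max v-\min v$. Every admissible row has the form $p\delta_{s_0}+(1-p)P'$, for a fixed state $s_0$ and some probability vector $P'$. So the Bellman operator $\mathcal T$ of an admissible model is $(1-p)$-Lipschitz on $X$.

The linear forms $l_s=P_{s,1}-P_{s,2}$ satisfy $|l_s(v)|\le\|v\|$. If $(l_s)_{s\in K}$ are linearly independent, choose $\Gamma$ such that $\|v\|\le\Gamma\sum_{s\in K}|l_s(v)|$ for all $v$. Otherwise put $\Gamma=1$. Choose an integer $m\geq 1$ with
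$$(1-p)^m(2\Gamma n+1)/p<1.\tag{7}$$

We use one observation repeatedly. A nonconstant affine function on $\mathbb R^n$ that is nonpositive at $0$ is negative on some open orthant. By separation, a convex set that meets every open orthant therefore has $0$ in its interior.

**The schedule.** Take a list of decision rules on $K$ in which every ordered pair of rules occurs consecutively. Read backward from step $H$, the schedule consists of this list, then $m$ arbitrary rules, then the list again. Suppose that an admissible model realizes it. Each prescribed rule is then strictly greedy at the corresponding iterate of $0,\mathcal T0,\mathcal T^20,\dots$

**Coordinates.** The advantage of action 1 over action 2 at state $s$ is an affine function $g_s$ of the next value vector. Its linear part is a multiple of $l_s$. All rules on $K$ occur, so the image of $g=(g_s)_{s\in K}$ meets every open orthant. Hence $g:X\to\mathbb R^n$ is an affine bijection, and $(l_s)_{s\in K}$ are independent.

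Use $g$ as coordinates on $X$, with origin $o=g^{-1}(0)$. Rules on $K$ then correspond to open orthants. By the observation, the advantage at the one state outside $K$ does not change sign on some open orthant $O$. So $\mathcal T$ agrees on $O$ with an affine map $G$.

**The second copy of the list.** This copy provides iterates in $O$ whose successors lie in every open orthant. So $G$ is invertible, and $o$ is a convex combination of those successors. The point $q=G^{-1}(o)$ is the same combination of the iterates in $O$. Thus
$$q\in O,\qquad\mathcal Tq=o,\qquad d:=\|q-o\|>0.$$
Both $q$ and $o$ lie in the convex hull of the iterates belonging to the second copy.

**The first copy of the list.** Let $\psi$ be the affine function that equals $\sum_{s\in K}|l_s(v-o)|$ on $O$. The nonconstant affine function $\psi\circ G^{-1}-\psi(q)$ vanishes at $o$, so it is negative on some open orthant $O'$. The first copy provides an iterate $U\in O$ with $\mathcal TU\in O'$. Hence $\psi(U)<\psi(q)\le nd$, which gives $\|U-o\|\le\Gamma nd$. Therefore
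$$\|\mathcal TU-U\|\le\|\mathcal TU-\mathcal Tq\|+\|o-U\|\le(2\Gamma n+1)d.$$

Every iterate of the second copy comes at least $m$ steps after $U$. By contraction and (7), any two of them are at distance less than $d$. Their convex hull therefore cannot contain both $q$ and $o$, a contradiction.

**The learner.** Implement Algorithm 1 with $\mu_t=\hat\mu_t+2Hb_t$. Replace each empirical row by a nearest point of $[P_{s,1},P_{s,2}]$ if that point is within $b_t(s,a)$, and keep the row otherwise. By Lemma 1(2), this learner is order-optimal over all environments.

In the given environment, under any attack, Lemma 1(1) shows that $M_t$ is admissible with probability at least $1-t^{-2}$. On that event some prescribed action is not uniquely greedy. The learner then deviates with probability at least $1/2$ on reaching that state and step. By (2),
$$\mathbb ED(T)\ge\frac p2\sum_{t=1}^T(1-t^{-2})\ge\frac{p(T-2)}2.\qquad∎$$

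## D Proof of Theorem 3

### D.1 Storing a Sequence of Rules in the Rewards

Let $u=(u_1,\dots,u_k)$ and $z$ be $k+1$ linearly independent linear forms on $X=\mathbb R^S/\mathbb R\mathbf 1$. Let $f_{s,a}:\mathbb R^k\to\mathbb R$ be affine functions. For a rule $\sigma:\mathcal S\to\mathcal A$, write $f_\sigma(x)=(f_{s,\sigma(s)}(x))_s$. Call $\sigma$ *good* if there is a point $\xi_\sigma\in\mathbb R^k$ such that:

- (i) $\sigma(s)$ is the unique maximizer of $a\mapsto f_{s,a}(\xi_\sigma)$, for every $s$;
- (ii) $z(f_\sigma(\xi_\sigma))>0$;
- (iii) $u(f_\sigma(x))=J_\sigma(x-\xi_\sigma)$ for all $x$, with $J_\sigma$ an invertible matrix.

**Lemma 2.** *There are a nonempty open set of positive kernels and $c>0$ with the following property. For every $P$ in the set, every sequence $\sigma_1,\dots,\sigma_H$ of good rules and every $\epsilon\in(0,1/2]$, there is a reward (4) with $|\tilde\mu-1/2|\le\epsilon$ such that $(P,\tilde\mu)$ realizes $(\sigma_1,\dots,\sigma_H)$ with gap at least $\epsilon c^H$.*

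*Proof.* Complete $(u,z)$ to linear coordinates $(u,z,\omega)$ on $X$, where $\omega$ may be empty. Write $|\cdot|$ for the Euclidean norm.

**Constants.** Let $\mathcal B_\sigma$ be the closed ball of radius $r$ around $\xi_\sigma$. There are finitely many good rules. So we can choose $r,m\in(0,1]$ and $B\ge1$ such that, for every good $\sigma$ and $x\in\mathcal B_\sigma$:

- the margins in (i), evaluated at $x$, and the value $z(f_\sigma(x))$ are at least $2m$;
- $|x|$, $z(f_\sigma(x))+1$, $|\omega(f_\sigma(x))|+1$ and $\|J_\sigma^{-1}\|$ are at most $B$.

Put $\Lambda=2B^3/r$. Let $\mathcal Y$ be the closed ball of radius $B/m$ around $0$ in the $\omega$-coordinates. Let $v(x,y)\in X$ be the point with $(u,z,\omega)=(x/\Lambda,1,y)$.

**The kernels.** Let $\ell^0_{s,a}$ be the linear form on $X$ with $\ell^0_{s,a}(v(x,y))=f_{s,a}(x)$ for all $x,y$. Regard it as a row vector with sum zero. Let $\nu$ be the uniform distribution. Choose $\eta\in(0,1]$ so small that $P^0_{s,a}=\nu+\eta\ell^0_{s,a}$ is a positive kernel.

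Write any kernel as $P_{s,a}=\nu+\eta\ell_{s,a}$, and put $\ell_\sigma v=(\ell_{s,\sigma(s)}(v))_s$. For $v=v(x,y)$, define
$$e_\sigma(x,y)=u(\ell_\sigma v)-J_\sigma(x-\xi_\sigma),$$
which vanishes when $P=P^0$. By compactness, every $P$ in some neighborhood of $P^0$ satisfies the following for all good $\sigma$ and all $(x,y)\in\mathcal B_\sigma\times\mathcal Y$:
$$\ell_{s,\sigma(s)}(v)\ge\ell_{s,a}(v)+m\quad\text{for }a\ne\sigma(s),\tag{8}$$
$$m\le z(\ell_\sigma v)\le B,\qquad|\omega(\ell_\sigma v)|\le B,\qquad|e_\sigma(x,y)|\le r/(2B).\tag{9}$$
This neighborhood does not depend on $H$. Fix a positive $P$ in it.

**A trajectory of directions.** For a point $(x_h,y_h)_{h\le H}$ of $\prod_h(\mathcal B_{\sigma_h}\times\mathcal Y)$, put $v_h=v(x_h,y_h)$ and $\rho_h=z(\ell_{\sigma_h}v_h)$. Define a new point by $x'_1=\xi_{\sigma_1}$, $y'_H=0$ and, for $2\le h\le H$,
$$x'_h=\xi_{\sigma_h}+J_{\sigma_h}^{-1}\Big(\frac{\rho_hx_{h-1}}\Lambda-e_{\sigma_h}(x_h,y_h)\Big),\qquad y'_{h-1}=\frac{\omega(\ell_{\sigma_h}v_h)}{\rho_h}.$$
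By (9), $|x'_h-\xi_{\sigma_h}|\le B(B^2/\Lambda+r/(2B))=r$ and $|y'_{h-1}|\le B/m$. So this is a continuous map of a compact convex set into itself, and Brouwer's theorem gives a fixed point. Comparing the coordinates $u,z,\omega$ at that point shows that
$$\ell_{\sigma_h}v_h=\rho_hv_{h-1}\quad\text{in }X,\qquad2\le h\le H.\tag{10}$$

**The rewards.** Let $W\in\mathbb R^S$ be the representative of $v_H$ with sum zero. By compactness, $\|W\|_\infty\le B'$ for some $B'\ge1$ that is independent of $P$, $H$ and the sequence. Define $U_{H+1}=W$ and $U_h(s)=\max_aP_{s,a}U_{h+1}$.

We claim that $U_{h+1}=\kappa_hv_h$ in $X$, with $\kappa_h\ge(\eta m)^{H-h}$. This holds for $h=H$. If it holds for $h$, then
$$P_{s,a}U_{h+1}=\nu U_{h+1}+\eta\kappa_h\ell_{s,a}(v_h).$$
By (8), the rule $\sigma_h$ is greedy with margin at least $\eta m\kappa_h\ge(\eta m)^H$. For $h\geq2$, (10) then gives the claim for $h-1$, with $\kappa_{h-1}=\eta\rho_h\kappa_h$.

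Finally, take $\alpha=\epsilon/(2B')$ in (4), so that $|\tilde\mu-1/2|\le\epsilon$. Backward induction in the model $(P,\tilde\mu)$ gives
$$Q_h(s,a)=\frac{H-h+1}2+\alpha\big(P_{s,a}U_{h+1}-W(s)\big).$$
The lemma follows with $c=\eta m/(2B')$. ∎

### D.2 Half of the States

This construction works for every $A\ge2$. Let $k=\lfloor S/2\rfloor$, and name $2k$ of the states $1,1',\dots,k,k'$. If $S$ is odd, let $\bar s$ be the remaining state. If $S$ is even, let $\bar s$ be state $2$, which exists because $S\ge4$. The forms
$$u_i(V)=V(i)-V(i'),\qquad z(V)=V(1)-V(\bar s)$$
are linearly independent, since the corresponding edges form a forest.

Put $\beta_1=(A+1)^2$ and $\beta_i=0$ for $i>1$. Define
$$f_{i,a}(x)=\beta_i+2ax_i-a^2,\qquad f_{i',b}(x)=\beta_i+2(b+\tfrac12)x_i-(b+\tfrac12)^2.$$
If $S$ is odd, also put $f_{\bar s,a}(x)=-a$. Since $2\theta x-\theta^2=x^2-(x-\theta)^2$, state $i$ prefers the $a$ nearest to $x_i$. Likewise, state $i'$ prefers the $b$ for which $b+\frac12$ is nearest to $x_i$.

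For each $i$, choose actions $(\sigma(i),\sigma(i'))=(a,b)$ with $b\in\{a-1,a\}$. There are $2A-1$ choices per pair. If $S$ is odd, put $\sigma(\bar s)=1$. Let $\xi_i$ be the midpoint of $a$ and $b+\frac12$, so that $\xi_i=a\pm\frac14$. We check that $\sigma$ is good.

- Condition (i) holds because $\xi_i$ is at distance $\frac14$ from both $a$ and $b+\frac12$.
- Condition (ii) holds because $f_{1,\sigma(1)}(\xi)>(A+1)^2>f_{\bar s,\sigma(\bar s)}(\xi)$.
- Condition (iii) holds because $u_i(f_\sigma(x))=(2a-2b-1)(x_i-\xi_i)=\pm(x_i-\xi_i)$.

This gives $(2A-1)^k$ good rules. Every rule on $K=\{1,\dots,k\}$ extends to one of them.

### D.3 All but Two States When $A=2$

Let $\mathcal S=[S]$, $k=S-2$ and $K=[k]$. Put $u_i(V)=V(i)-V(S)$ and $z(V)=V(S-1)-V(S)$. For $i\le k$, define
$$f_{i,1}(x)=x_i-1,\qquad f_{i,2}(x)=-x_i-1,\qquad f_{S-1,a}(x)=2-a,\qquad f_{S,a}(x)=1-a.$$
Extend any rule $\sigma$ on $K$ by action 1 at the last two states. Take $\xi_i=1$ if $\sigma(i)=1$, and $\xi_i=-1$ otherwise. Then (i) holds, $z(f_\sigma(\xi))=1$, and $u_i(f_\sigma(x))=\xi_i(x_i-\xi_i)$. So the extended rule is good.

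**Conclusion of the proof.** Use D.2 if $A\ge3$ and D.3 if $A=2$. Extend the given schedule to a sequence of good rules, and report the rewards given by Lemma 2. The poisoned process is a stationary environment that realizes this sequence with gap at least $\epsilon c^H$. Inequality (3) proves the theorem. ∎

## E Proof of Theorem 4 and Corollary 2

The lower bound, and the statement about a single environment, follow from Lemma 2, Section D.2 and (3).

For the upper bound, fix a window length $L$. Put $I=\mathcal S\times[L]$, $n=SL$ and $d=n+S$. For a model $M$, define affine functions on $\mathbb R^d$ by
$$g_{(s,h),a}(U_1,\dots,U_{L+1})=U_h(s)-\mu(s,a)-P_{s,a}U_{h+1}.$$
Let $\mathcal W(M)$ be the set of $w\in\mathcal A^I$ that have a *witness*, meaning a point at which $g_{i,w(i)}=0$ and $g_{i,a}>0$ for all $i$ and all $a\ne w(i)$. If $M$ realizes a policy, every window of $L$ steps of that policy lies in $\mathcal W(M)$.

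**Lemma 3.** *For every model, $|\mathcal W(M)|\le2(9AL)^S(2\sqrt{A-1})^{SL}$.*

*Proof.* Intersect the polyhedron $\{g_{i,a}\ge0\}$ with a cube whose interior contains a witness for each $w\in\mathcal W(M)$. This gives a polytope defined by $nA+2d\le3nA$ inequalities.

Perturb the constant terms slightly and generically, so that no $d+1$ of the hyperplanes meet, and keep the notation $g_{i,a}$. For each $w$, the $n$ gradients of the functions $g_{i,w(i)}$ are linearly independent, because they are triangular in $U_1,\dots,U_L$. So every $w\in\mathcal W(M)$ still has a witness inside the cube.

For each such $w$, choose a vertex $v_w$ of the face on which all $g_{i,w(i)}$ vanish. Exactly $d$ inequalities are tight at $v_w$: these $n$, and a further set $Z_w$ of size $S$. There are at most $\binom{3nA}S\le(9AL)^S$ possibilities for $Z_w$. Fix one and consider only the words that have it. Their vertices are distinct.

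Choose a linear function $\phi$ that takes distinct values at distinct vertices. At $v_w$, expand $\phi$ in the basis of tight gradients, and let $y_i$ be the coefficient of $\nabla g_{i,w(i)}$. For any word $w'$ in the same class, the inequalities in $Z_w$ are also tight at $v_{w'}$. Hence
$$\phi(v_{w'})-\phi(v_w)=\sum_{i\in I}y_i\,g_{i,w(i)}(v_{w'}).\tag{11}$$
One of the sets $I_w^-=\{i:y_i<0\}$ and $I_w^+=\{i:y_i>0\}$ has size at most $n/2$.

Consider the words with $|I_w^-|\le n/2$. For each, let $\chi_w:\mathcal A^I\to\{0,1\}$ indicate agreement with $w$ on $I_w^-$. Then $\chi_w(w)=1$. By (11), $\chi_w(w')=1$ implies $\phi(v_{w'})\ge\phi(v_w)$. When the words are ordered by $\phi$, the matrix $(\chi_w(w'))$ is therefore triangular with unit diagonal. So the functions $\chi_w$ are linearly independent.

Each $\chi_w$ depends on at most $n/2$ coordinates. All such functions lie in the span of the products of at most $n/2$ indicators $\mathbf 1(w'(i)=a)$, with distinct $i$ and with $a\ne1$. The number of these products is
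$$\sum_{j\le n/2}\binom nj(A-1)^j\le(2\sqrt{A-1})^n.$$
Replacing $\phi$ by $-\phi$ gives the same bound for the words with $|I_w^+|\le n/2$. ∎

**Lemma 4.** *As $M$ varies, $\mathcal W(M)$ takes at most $\exp(O(S^3AL\log A))$ values.*

*Proof.* We use two published facts.

- The signs of the square minors of a real matrix $\mathbf B$ determine the set of sign vectors $\{\operatorname{sign}(\mathbf Bv)\}_v$ [Björner et al., 1999, Chapter 3].
- Any $m\ge q$ polynomials of degree at most $\Delta$ in $q$ real variables have at most $(8e\Delta m/q)^q$ sign patterns in $\{-,0,+\}^m$ [Warren, 1968; Pollack and Roy, 1993]. By repeating polynomials, the bound $(8e\Delta m)^q$ holds for every $m\geq1$.

Homogenize the functions $g_{i,a}$ with a variable $x_0$, and add one row for $x_0$ itself. The sign vectors of the resulting $(nA+1)\times(d+1)$ matrix determine $\mathcal W(M)$. The number of its square minors is at most
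$$\binom{nA+d+2}{d+1}\le(e(A+1))^{d+1}.$$
Each minor is a polynomial of degree at most $d+1\le3SL$ in the $SA(S+1)$ entries of $M$. The second fact gives the claim. ∎

**Proof of the upper bound in Theorem 4.** Cut a realizable policy into $\lfloor H/L\rfloor$ windows and a remainder of fewer than $L$ steps. To specify the policy, choose the set $\mathcal W(M)$ once, then one member of it for each window, and then the remainder. By Lemmas 3 and 4,
$$\log|\Pi(S,A,H)|\le O(S^3AL\log A)+\frac{SH}L\log(18AL)+SH\log(2\sqrt{A-1})+SL\log A.$$
Take $L=\lceil\sqrt x\,\rceil$, where $x=H/(S^2A)$. All terms except the third are then $O(SH\log(Ax)/\sqrt x)$. ∎

**Proof of Corollary 2.** Put
$$c_0=\inf_{A\ge3}\Big(1-\frac{\log(2\sqrt{A-1})}{\log A}\Big).$$
Every term is positive and the terms tend to $1/2$, so $c_0>0$. Since $\log A\ge1$, there is an absolute $C_2\geq1$ such that $C_1\log(Ax)/\sqrt x\le(c_0/2)\log A$ for all $x\ge C_2$. For these $x$, Theorem 4 gives $|\Pi(S,A,H)|\le A^{(1-c_0/2)SH}$.

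Let $\mathsf h$ be the binary entropy function in nats. For $\delta\le1/2$, a Hamming ball of radius $\delta SH$ contains at most $(e^{\mathsf h(\delta)}A^\delta)^{SH}$ policies. Choose $\delta>0$ with $\mathsf h(\delta)+2\delta\le c_0/2$. The balls around the members of $\Pi(S,A,H)$ then cover at most a fraction $A^{-\delta SH}$ of all policies. For a target outside these balls, the policy of $\mathcal L$ has at least $\delta SH$ wrong entries in every episode. Inequality (2) gives the bound on deviations.

For the last statement, use $e^{\mathsf h(\delta)}\le2$. As $H\to\infty$, the covered fraction is at most $(4A^{\delta-1/2}e^{o(1)})^{SH}$. This tends to zero when $\delta<\frac12-\frac{\log4}{\log A}$. ∎

## F Potential Societal Impact

Our results are mainly defensive, since they identify behaviors that no poisoning can teach a learner that pools its data across steps. Pooling is not a general defense, however. By Theorem 1, targets that do not depend on the step can still be forced cheaply.
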